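\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\Ht}{^{\mathrm H}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}

\title{Stability of Phase Unmixing:\\ A Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase unmixing asks for the phases of $K$ sources of known magnitudes, observed
through a known $M\times K$ matrix $A$ with additive noise $n$. Deleforge and
Traonmilin relaxed it to a semidefinite program and, for $K\le M$, bounded the
error of the rounded solution by $2\sqrt2\,\|n\|_2/\sigma_{\min}(A)$. We prove
this theorem in a few lines, with the smaller constant $1+\sqrt2$. The point is
that the cost of the program already controls the distance travelled during
rounding, so the triangle inequality suffices. A small variation gives the
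constant $3/\sqrt2$, which an example shows to be optimal.
\end{abstract}

\noindent\textbf{Keywords:} Phase Unmixing, Semidefinite Relaxation, Stability
to Noise

\section{Introduction}

A mixture of $K$ complex sources received on $M$ channels takes the form
\begin{equation}\label{eq:model}
 y=As_0+n,
\end{equation}
with sources $s_0\in\mathbb C^K$, mixing matrix $A\in\mathbb C^{M\times K}$ and
noise $n\in\mathbb C^M$. In \emph{phase unmixing}, one is given $y$, $A$ and the
entrywise magnitudes $b=|s_0|$, and must find the phases of $s_0$. Deleforge and
Traonmilin \cite{DT} introduced this problem together with a convex method,
PhUnLift, which solves a semidefinite program (SDP) and reads the phases from
the last column of the solution. Their stability theorem
\cite[Theorem~1]{DT} states that, for $K\le M$ and $A$ of full rank, the
resulting estimate obeys
\begin{equation}\label{eq:DT}
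 \|\hat s-s_0\|_2\le\frac{2\sqrt2}{\sigma_{\min}(A)}\,\|n\|_2 .
\end{equation}

This note derives \eqref{eq:DT}, with a better constant, from one observation.
The SDP cost splits into the squared residual of the last column and a variance
term, and the variance term pays for rounding that column. We never compare the
SDP solution with the lifted true signal in a matrix norm, and we need no dual
certificate, perturbation theorem, estimate on angles or case distinction. The
whole proof is in Section~\ref{sec:main}. Section~\ref{sec:ex}, on which it does
not depend, finds the best constant and examines inexact solutions.

\paragraph*{Related work.}
The theorem and the method are those of \cite{DT}. The original proof is in a
separate supplement that we were unable to consult, so we can neither compare
the two line by line nor rule out shared steps. We know of no other proof.
Stability theorems for related relaxations appear in phase retrieval
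\cite{CSV,WdM} and interferometric inversion \cite{DJ}, and similar programs are
used for MIMO detection over finite alphabets \cite{LLZZ}. Two of our
ingredients are classical. One is the splitting of a lifted matrix into a mean
and a covariance (see, \textit{e.g.}, \cite{PB}). The other is the use of the
smallest eigenvalue of a quadratic form when the magnitudes of the variables are
fixed, an idea found in \cite{HR}. The usual tool for the rounding step is that
entrywise normalization at most doubles the distance to the true signal
\cite{LYS}, \cite[Appendix~C]{B}. Applied to the last column, it gives the
constant $4$, which is too large for \eqref{eq:DT}. We bound the length of the
rounding step itself instead.

\section{Phase Unmixing}\label{sec:main}

Throughout, $K\le M$, the matrix $A$ has full rank, and $\|\cdot\|$ is the
Euclidean norm. We write $\sigma=\sigma_{\min}(A)>0$, so that
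$A\Ht A\succeq\sigma^2I$.

\paragraph*{Lifting scheme.}
Put $C=[A,-y]\Ht[A,-y]$. The \emph{lift} of $s\in\mathbb C^K$ is the matrix
$xx\Ht$ with $x=\binom s1$, and it satisfies $\tr(Cxx\Ht)=\|As-y\|^2$. The
relaxation of \cite{DT} is
\begin{equation}\label{eq:sdp}\tag{PhUnLift}
 \min_X\ \tr(CX)\quad\text{s.t.}\quad X\succeq0,\quad
 \operatorname{diag}(X)=(b_1^2,\dots,b_K^2,1).
\end{equation}
Given a feasible $X$, let $z=X_{1:K,K+1}$. The \emph{rounding} of $X$ is the
vector $\hat s$ with entries $\hat s_k=b_kz_k/|z_k|$. If $z_k=0$, any
$\hat s_k$ of modulus $b_k$ is allowed.

In \cite{DT}, the estimate in \eqref{eq:DT} is called the output of Algorithm~2,
an iterative solver for \eqref{eq:sdp} followed by this rounding. We take this to
mean that the SDP is solved exactly. Some such convention is necessary, since
Section~\ref{sec:ex} shows that \eqref{eq:DT} can fail under the solver's
numerical stopping test. Our statement covers both exact and inexact solutions.

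\begin{theorem}\label{th:main}
Let $y=As_0+n$ and $b=|s_0|$. The rounding $\hat s$ of any feasible point $X$ of
\eqref{eq:sdp} satisfies
\begin{equation}\label{eq:any}
 \sigma\|\hat s-s_0\|\le\sqrt{2\tr(CX)}+\|n\|.
\end{equation}
If $X$ is a minimizer, then
\begin{equation}\label{eq:main}
 \|\hat s-s_0\|\le\frac{1+\sqrt2}{\sigma_{\min}(A)}\,\|n\|.
\end{equation}
\end{theorem}

Since $1+\sqrt2<2\sqrt2$, this contains \eqref{eq:DT}. The noise is arbitrary,
and the minimizer need not be unique or have rank one.

\begin{proof}
Write $X$ as the lift of $z$ plus a remainder:
\[
 X=\begin{pmatrix}z\\1\end{pmatrix}\begin{pmatrix}z\\1\end{pmatrix}\Ht
  +\begin{pmatrix}W&0\\0&0\end{pmatrix},
 \qquad\text{where}\quad W=[I,-z]\,X\,[I,-z]\Ht\succeq0 .
\]
As $A\Ht A\succeq\sigma^2I$ and $W\succeq0$,
\begin{equation}\label{eq:cost}
 \tr(CX)=\|Az-y\|^2+\tr(A\Ht AW)\ \ge\ \|Az-y\|^2+\sigma^2\tr W .
\end{equation}
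The diagonal entries $W_{kk}=b_k^2-|z_k|^2$ are nonnegative, so $|z_k|\le b_k$
and
\[
 |\hat s_k-z_k|^2=(b_k-|z_k|)^2\le b_k^2-|z_k|^2=W_{kk}.
\]
Thus $\|\hat s-z\|^2\le\tr W$. The triangle inequality, followed by
$p+q\le\sqrt{2(p^2+q^2)}$ and \eqref{eq:cost}, now gives
\begin{align*}
 \sigma\|\hat s-s_0\|
 &\le\sigma\|\hat s-z\|+\|Az-As_0\|\\
 &\le\sigma\sqrt{\tr W}+\|Az-y\|+\|n\|
 \ \le\ \sqrt{2\tr(CX)}+\|n\|.
\end{align*}
Finally, the lift of $s_0$ is feasible and costs $\|n\|^2$, so a minimizer has
$\tr(CX)\le\|n\|^2$.
\end{proof}

When $n=0$, inequality \eqref{eq:cost} forces $W=0$ and $z=s_0$ at a minimizer.
The lift of $s_0$ is then the only solution, which is the rank-one recovery
property noted in \cite{DT}.

\section{Examples and Further Results}\label{sec:ex}

\paragraph*{The optimal constant.}
Expanding squares in place of the first triangle inequality gives the best
possible form of \eqref{eq:DT}.

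\begin{theorem}\label{th:sharp}
Under the hypotheses of Theorem~\ref{th:main}, every feasible $X$ satisfies
\begin{equation}\label{eq:sharp}
 \sigma^2\|\hat s-s_0\|^2\le3\tr(CX)+\tfrac32\|n\|^2 .
\end{equation}
Hence \eqref{eq:main} holds with $3/\sqrt2$ in place of $1+\sqrt2$. No smaller
constant is valid for all instances and all minimizers.
\end{theorem}

\begin{proof}
With $z$ and $W$ as above,
\[
 |\hat s_k-s_{0,k}|^2-|z_k-s_{0,k}|^2
 =W_{kk}-2\re\bigl((\hat s_k-z_k)\overline{s_{0,k}}\bigr)
 \le W_{kk}+2b_k(b_k-|z_k|)\le3W_{kk}.
\]
Sum over $k$ and use $(p+q)^2\le3p^2+\frac32q^2$ to get
\[
 \sigma^2\|\hat s-s_0\|^2\le(\|Az-y\|+\|n\|)^2+3\sigma^2\tr W
 \le3\bigl(\|Az-y\|^2+\sigma^2\tr W\bigr)+\tfrac32\|n\|^2 .
\]
By \eqref{eq:cost}, this proves \eqref{eq:sharp}. At a minimizer the right side
of \eqref{eq:sharp} is at most $\frac92\|n\|^2$.

For optimality, let $t>1$, $\delta=t^{-2}$, $c=1-2\delta$ and
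$a=(1,1,-1)^\top$. Take $K=3$, $M=4$ and
\[
 s_0=\begin{pmatrix}1\\1\\1\end{pmatrix},\qquad
 A=\begin{pmatrix}I_3\\ t\,a^\top\end{pmatrix},\qquad
 y=\begin{pmatrix}a/3\\ tc-\frac1{3t}\end{pmatrix}.
\]
Then $\sigma=1$ and $n=-\frac13(2,2,4,7/t)^\top$. Expanding shows that
$\|As-y\|^2=\|s\|^2+t^2|a^\top s-c|^2+\kappa$, with $\kappa$ independent of $s$.
A feasible $X$ therefore costs $3+\kappa+t^2w^\top Xw$, where
$w=(1,1,-1,-c)^\top$. Set $\mu=\sqrt{1-\delta^2}$ and
\[
 x_\pm=(-\delta\pm\mu,\ -\delta\mp\mu,\ -1,\ 1)^\top,\qquad
 X=\tfrac12\bigl(x_+x_+^\top+x_-x_-^\top\bigr).
\]
This $X$ is feasible, and it is a minimizer because $w^\top x_\pm=0$. It has
$z=(-\delta,-\delta,-1)^\top$, so $\hat s=-s_0$ and
\[
 \frac{\sigma^2\|\hat s-s_0\|^2}{\|n\|^2}=\frac{12}{8/3+49/(9t^2)}
 \longrightarrow\frac92\qquad(t\to\infty).\qedhere
\]
\end{proof}

\paragraph*{Early stopping.}
Algorithm~2 of \cite{DT} is the block-coordinate descent of \cite{WGS}. It starts
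from the identity matrix and never alters the diagonal, so it presupposes the
normalization $b=(1,\dots,1)$. One reaches this case by scaling the columns of
$A$, and undoing the scaling changes neither the cost nor the phases of $z$.

View the iterate as the Gram matrix of unit vectors $v_1,\dots,v_{K+1}$,
initially orthonormal. For a small parameter $\nu\ge0$, one sweep performs, for
$i=1,\dots,K$ in turn,
\[
 v_i\leftarrow-\sqrt{1-\nu}\,\frac{g_i}{\|g_i\|}+\sqrt\nu\,e,
 \qquad g_i=\sum_{j\ne i}C_{ji}v_j .
\]
Here $e$ is a new unit vector orthogonal to all the $v_j$, and $v_i\leftarrow e$
if $g_i=0$. Every iterate is thus feasible, and \eqref{eq:any} and
\eqref{eq:sharp} apply to the output whenever the algorithm stops. Writing
$r^{(p)}$ for the cost after $p$ sweeps, \eqref{eq:sharp} gives \eqref{eq:DT} as
soon as $r^{(p)}\le\frac{13}6\|n\|^2$.

The stopping test of \cite{DT} is $(r^{(p-1)}-r^{(p)})/r^{(p)}<10^{-3}$, with
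$r^{(0)}$ set to $+\infty$. This test alone does not guarantee \eqref{eq:DT}. To
see this, take $\nu=0$, $n=0$, a small $\eta>0$, and
\[
 s_0=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
 A=\begin{pmatrix}1&1\\2\eta&3\eta\end{pmatrix},\qquad\text{so that}\quad
 C_{12}=1+6\eta^2,\quad C_{13}=2\eta^2,\quad C_{23}=3\eta^2 .
\]
Each update has $\|g_i\|=1+O(\eta^2)$ and leaves $\|v_1+v_2\|=O(\eta^2)$. As long
as $z=O(\eta^2)$, it replaces $z_i=\langle v_i,v_3\rangle$ by
$-z_{3-i}-C_{i3}+O(\eta^4)$. Starting from $z=0$, we obtain
$z=(-2\eta^2,-\eta^2)^\top$ after one sweep and $z=(-\eta^2,-2\eta^2)^\top$ after
two, up to $O(\eta^4)$. After either sweep the cost is
\[
 \|v_1+v_2\|^2+\eta^2\|2v_1+3v_2+v_3\|^2=2\eta^2+O(\eta^4).
\]
For small $\eta$ the algorithm therefore stops at $p=2$ and returns
$(-1,-1)^\top\ne s_0$, although $n=0$. With $\eta$ fixed, continuity gives the
same outcome for all sufficiently small $\nu>0$.

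\section{Conclusion}

For $K\le M$, the cost of PhUnLift bounds both the residual of the last column
and the length of the rounding step. The stability theorem of Deleforge and
Traonmilin follows by the triangle inequality, and the same decomposition shows
that its optimal constant is $3/\sqrt2$. The argument relies on
$A\Ht A\succeq\sigma^2I$ with $\sigma>0$, so it does not address the
under-determined case raised in \cite{DT}.

\end{document}
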